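# Exact Concentration Under $\ell_p$-Norm Distance Metrics: Optimal Half Spaces Beyond Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescott, Zhang and Evans (2021) estimate the concentration of a data distribution by searching over half spaces, which are optimal for Gaussians. We ask for which other distributions, and for which $\ell_p$-norms, this restriction loses nothing. For independent coordinates, the answer depends sharply on $p$. Under $\ell_1$, half spaces with $\pm1$ weights solve the concentration problem exactly for *every* product of log-concave laws, in every dimension, at every measure and radius. The factors need not be identical or symmetric. For $1<p<2$, every non-Gaussian i.i.d. model with finite positive variance has an error that stays bounded away from zero as the dimension grows. For every $p>2$, half spaces are again exactly optimal on a dimension-independent neighborhood of the Gaussian among symmetric i.i.d. models. Our method also shows that balls are isoperimetric in every $\ell_1$-product of spheres.

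## 1 Introduction

The adversarial risk of a classifier is the measure of a neighborhood of its error region. The best robustness available to an imperfect classifier is therefore determined by the sets whose neighborhoods grow most slowly (Gilmer et al., 2018; Mahloujifar et al., 2019). These sets are known for very few distributions.

Prescott et al. (2021) proposed to search only among half spaces, motivated by optimality results for Gaussians. They split the error of this method into a sampling term, an optimization term, and a *modeling error* caused by ignoring all other sets. More data and more computation reduce the first two terms but leave the third unchanged.

In this work, we ask when the modeling error is exactly zero. Known rigidity theorems for the Euclidean distance suggest that this is a Gaussian accident. We show that the answer changes with the norm.

**Contributions.** Our main result solves the $\ell_1$ concentration problem for all products of one-dimensional log-concave laws (Theorem 3.1). Its proof also gives a tensorization principle for metric spaces: in an $\ell_1$-product, log-concave isoperimetric models combine by convolution (Theorem 3.4). We then show that half spaces characterize the Gaussian among i.i.d. models when $1<p<2$ (Theorem 4.1), and that they do not when $p>2$ (Theorem 4.2).

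**Related Work.** The closest exact results under $\ell_1$ concern particular measures. Bollobás and Leader (1991) solved the problem on the discrete grid. Nakajima (2019) obtained the solid cube and the torus as limits of their discrete inequalities. Strzelecka (2016) minimized the boundary measure for two exponential coordinates. On the line, half lines are optimal for every log-concave law (Bobkov, 1996). For general products, Bobkov and Houdré (1996) showed that the sum has the largest variance among $\ell_1$-Lipschitz functions, while Alon et al. (1998) and Yu (2022) found asymptotic exponents for concentration. Theorem 3.1 gives the concentration function itself, for the whole log-concave product class.

Under $\ell_2$, optimality of all axis-aligned half spaces forces a symmetric i.i.d. model to be Gaussian (see Kwapień et al., 1996; Barthe et al., 2011). Under $\ell_\infty$, Bobkov (1996) characterized the log-concave models for which they are optimal; see also Barthe and Huou (2014). We know of no earlier non-Gaussian example for $2<p<\infty$. The recently proved Kannan–Lovász–Simonovits conjecture (see Bizeul et al., 2026) requires no independence, but it compares boundary measures only up to a universal factor.

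**Notation.** Let $q$ be the exponent conjugate to $p$, and let $\Phi$ be the standard normal distribution function. A *log-concave law* is a probability measure on $\mathbb R$ with a log-concave density. This class is closed under convolution. For a distribution function $F$, let $F^{-1}(\alpha)=\inf\{t:F(t)\ge\alpha\}$. The $\epsilon$-expansion of a Borel set $E\subseteq\mathbb R^n$ is $E_\epsilon^{(\ell_p)}=E+\{z:\|z\|_p\le\epsilon\}$. In any metric space, we write $A^{<r}=\{x:\operatorname{dist}(x,A)<r\}$. All metric spaces are separable.

## 2 Preliminaries

Throughout, $0<\alpha<1$ and $\epsilon>0$.

**Definition 2.1 (Modeling Error).** The concentration function of a probability measure $\mu$ on $\mathbb R^n$ is
$$h_\mu^{(\ell_p)}(\alpha,\epsilon)=\inf\{\mu(E_\epsilon^{(\ell_p)}):\mu(E)\ge\alpha\}.$$
Let $h_\mu^{(\ell_p)}(\alpha,\epsilon,\mathcal{HS})$ be the same infimum taken over half spaces. The *modeling error* is the nonnegative difference $h_\mu^{(\ell_p)}(\alpha,\epsilon,\mathcal{HS})-h_\mu^{(\ell_p)}(\alpha,\epsilon)$.

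The intrinsic robustness of classifiers with risk at least $\alpha$ equals $1-h_\mu^{(\ell_p)}(\alpha,\epsilon)$ (Mahloujifar et al., 2019). The modeling error is thus the amount by which half spaces understate intrinsic robustness. By Hölder's inequality and its equality case,
$$\{x:w^\top x\le t\}_\epsilon^{(\ell_p)}=\{x:w^\top x\le t+\epsilon\|w\|_q\}.\tag{1}$$

## 3 Solving the $\ell_1$ Concentration Problem for Log-Concave Products

We begin with the main theorem. The results of this section are proved in Appendix A.

**Theorem 3.1 (Log-Concave $\ell_1$ Isoperimetric Inequality).** *Let $X_1,\dots,X_n$ be independent with log-concave laws, and let $\mu$ be their joint law. For $\xi\in\{\pm1\}^n$, let $G_\xi$ be the distribution function of $\sum_i\xi_iX_i$. Then*
$$h_\mu^{(\ell_1)}(\alpha,\epsilon)=\min_{\xi\in\{\pm1\}^n}G_\xi\big(G_\xi^{-1}(\alpha)+\epsilon\big).\tag{2}$$
*For a minimizing $\xi$, the half space $\{x:\xi^\top x\le G_\xi^{-1}(\alpha)\}$ is optimal among all Borel sets.*

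**Remark 3.2.** If every factor is symmetric, all choices of $\xi$ are equivalent, so the sublevel sets of $x_1+\dots+x_n$ are optimal. This covers any combination of uniform, Laplace, logistic and Gaussian coordinates with arbitrary scales. For $n$ i.i.d. exponential coordinates, (2) leaves $n+1$ explicit candidates.

The theorem can also be applied to the sublevel sets of a function $f$ that is 1-Lipschitz in $\ell_1$. It then says that the gap between two quantiles of $f(X)$ never exceeds the largest corresponding gap of a signed sum.

The same proof handles factors that are more general than lines.

**Definition 3.3 (Model).** Let $F$ be the distribution function of a log-concave law $\lambda$. A Borel set $A$ in a metric probability space $(M,d,\mu)$ *expands like $F$* if
$$\mu(A)>F(t)\quad\Longrightarrow\quad\mu(A^{<r})\ge F(t+r)\qquad\text{for all }t\in\mathbb R,\ r>0.\tag{3}$$
The space has *model* $\lambda$ if all its Borel sets expand like $F$.

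**Theorem 3.4 (Convolution of Models).** *If $(M_i,d_i,\mu_i)$ has a log-concave model $\lambda_i$ for each $i\le n$, then the product space with distance $\sum_id_i$ has model $\lambda_1*\dots*\lambda_n$. In particular, consider a product of round spheres of any positive dimensions and radii, with the uniform measure and the sum of the geodesic distances. Its metric balls have the smallest neighborhoods among sets of their measure.*

## 4 Half Spaces Under Other $\ell_p$-Norms

Theorem 3.1 fails as soon as $p$ exceeds 1. The next result needs no log-concavity. The results of this section are proved in Appendix B.

**Theorem 4.1 (Rigidity for $1<p<2$).** *Let $1<p<2$, let $\lambda$ be a law on $\mathbb R$ with variance $\sigma^2\in(0,\infty)$, and put $\epsilon_n=\tau n^{1/p-1/2}$ with $\tau>0$. Then*
$$\lim_{n\to\infty}h_{\lambda^n}^{(\ell_p)}(\alpha,\epsilon_n,\mathcal{HS})=\Phi\big(\Phi^{-1}(\alpha)+\tau/\sigma\big).$$
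*If $\lambda$ is not Gaussian, there is $K=K(\lambda,p)<1/\sigma$ such that, for all $\alpha$ and $\tau$,*
$$\limsup_{n\to\infty}h_{\lambda^n}^{(\ell_p)}(\alpha,\epsilon_n)\le\Phi\big(\Phi^{-1}(\alpha)+K\tau\big).$$
*If $\lambda$ is Gaussian, the modeling error is zero for all $n,\alpha,\epsilon$.*

For $p>2$, Prescott et al. (2021) showed that axis-aligned half spaces are optimal for the standard Gaussian. This exact optimality survives a perturbation of every coordinate, although in high dimension the perturbed product is almost singular to the Gaussian.

**Theorem 4.2 (Persistence for $p>2$).** *Let $2<p\le\infty$. Let $\lambda$ have distribution function $F$ and density $e^{-V}$, where $V\in C^2(\mathbb R)$ is even and, for some $c>0$,*
$$c\le V''\le c\Big(1+\frac{1-2/p}{16}\Big).\tag{4}$$
*Then, for all $n,\alpha,\epsilon$,*
$$h_{\lambda^n}^{(\ell_p)}(\alpha,\epsilon)=F\big(F^{-1}(\alpha)+\epsilon\big),$$
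*and the half space $\{x:x_1\le F^{-1}(\alpha)\}$ is optimal.*

**Remark 4.3.** The width of the window (4) has the optimal order as $p\downarrow2$. There is a constant $C$ such that, for all $p>2$ close to 2, the conclusion fails for some even $V$ with $c\le V''\le c(1+C(p-2))$.

## 5 Error Analysis

When the modeling error vanishes, a generalization bound for half spaces becomes a guarantee for the true concentration function. Our theorems also identify the weights that need to be searched.

In the setting of Theorem 3.1, put $W=\{\pm1\}^n$, or $W=\{(1,\dots,1)\}$ if the factors are symmetric. In the setting of Theorem 4.2, put $W=\{e_1\}$. Given $m$ independent samples, let $\hat G_w$ be the empirical distribution function of $w^\top X$, and define
$$\hat h(\alpha,\epsilon)=\min_{w\in W}\hat G_w\big(\hat G_w^{-1}(\alpha)+\epsilon\big).$$

**Corollary 5.1.** *In these settings, let $0<\delta<\min(\alpha,1-\alpha)$. With probability at least $1-2|W|e^{-2m\delta^2}$,*
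$$\hat h(\alpha-\delta,\epsilon)-\delta\le h_\mu^{(\ell_p)}(\alpha,\epsilon)\le\hat h(\alpha+\delta,\epsilon)+\delta.$$

*Proof.* Let $G_w$ be the distribution function of $w^\top X$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) and a union bound give $\|\hat G_w-G_w\|_\infty\le\delta$ for all $w\in W$, with the stated probability. On this event, $\hat G_w^{-1}(\alpha-\delta)\le G_w^{-1}(\alpha)\le\hat G_w^{-1}(\alpha+\delta)$. Now apply the formula in Theorem 3.1 or 4.2. ∎

## 6 Conclusion

For independent log-concave inputs, half spaces give the exact intrinsic robustness under $\ell_1$. Among i.i.d. models of finite variance, their exactness singles out the Gaussian for $1<p<2$, and it holds for non-Gaussian laws at every $p>2$. These results rely on independence, so they do not certify estimates on image benchmarks. Condition (4) is only sufficient, and a full characterization for $2<p<\infty$ remains open.

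## References

- N. Alon, R. Boppana and J. Spencer. An asymptotic isoperimetric inequality. *Geom. Funct. Anal.*, 1998.
- D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.
- M. Barchiesi, A. Brancolini and V. Julin. Sharp dimension free quantitative estimates for the Gaussian isoperimetric inequality. *Ann. Probab.*, 2017.
- F. Barthe. Log-concave and spherical models in isoperimetry. *Geom. Funct. Anal.*, 2002.
- F. Barthe, C. Bianchini and A. Colesanti. Isoperimetry and stability of hyperplanes for product probability measures. arXiv:1102.3621, 2011.
- F. Barthe and B. Huou. Perimeters, uniform enlargement and high dimensions. arXiv:1411.3564, 2014.
- P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
- S. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.*, 1996.
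- S. Bobkov and C. Houdré. Variance of Lipschitz functions and an isoperimetric problem for a class of product measures. *Bernoulli*, 1996.
- B. Bollobás and I. Leader. Compressions and isoperimetric inequalities. *J. Combin. Theory Ser. A*, 1991.
- L. C. Evans. *Partial Differential Equations*, 2nd edition. AMS, 2010.
- J. Gilmer et al. Adversarial spheres. arXiv:1801.02774, 2018.
- M. Gurtin and H. Matano. On the structure of equilibrium phase transitions within the gradient theory of fluids. *Quart. Appl. Math.*, 1988.
- S. Kwapień, M. Pycia and W. Schachermayer. A proof of a conjecture of Bobkov and Houdré. *Electron. Commun. Probab.*, 1996.
- T. Lewis and J. W. Thompson. Dispersive distributions, and the connection between dispersivity and strong unimodality. *J. Appl. Probab.*, 1981.
- F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge, 2012.
- S. Mahloujifar, D. Diochnos and M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019.
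- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- M. McGonagle and J. Ross. The hyperplane is the only stable, smooth solution to the isoperimetric problem in Gaussian space. *Geom. Dedicata*, 2015.
- H. Nakajima. Isoperimetric inequality on a metric measure space and Lipschitz order with an additive error. arXiv:1902.07424, 2019.
- J. Prescott, X. Zhang and D. Evans. Improved estimation of concentration under $\ell_p$-norm distance metrics using half spaces. *ICLR*, 2021.
- M. Strzelecka. Isoperimetric problem for exponential measure on the plane with $\ell_1$-metric. arXiv:1606.03342, 2016.
- L. Yu. Exact exponents for concentration and isoperimetry in product Polish spaces. arXiv:2205.07596, 2022.

## A Proofs of the Results in Section 3

Every product in this appendix carries the sum of the distances of its factors. A set $D\subseteq\mathbb R^n$ is a *down-set* if $x\in D$ and $y\le x$ coordinatewise imply $y\in D$.

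A log-concave law is *regular* if its density is $e^{-V}$ with $V$ smooth and $0<\inf V''\le\sup V''<\infty$. Every log-concave law is a total variation limit of regular ones. To see this, convolve with $\mathcal N(0,\delta)$, multiply the density by $e^{-\delta x^2}$, normalize, and let $\delta\downarrow0$.

*Proof sketch of Theorem 3.1.* A planar down-set differs from a diagonal half plane by a sequence of lens-shaped regions. Log-concavity implies that every added lens costs at least as much boundary per unit mass as any removed lens saves. Slicing extends this to down-sets in all dimensions. Symmetrization is not available for asymmetric factors, so a variational argument is used to reduce arbitrary sets to down-sets, up to reflections of the coordinates.

### A.1 Down-Sets in the Plane

The next lemma is related to the theorem of Lewis and Thompson (1981) that adding an independent log-concave variable preserves the dispersive order. That theorem corresponds to a boundary that crosses each diagonal line at most once. Here any number of crossings is allowed.

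**Lemma A.1.** *Let $\mu_1,\mu_2$ be log-concave laws, and let $G$ be the distribution function of $\mu_1*\mu_2$. Under $\mu=\mu_1\otimes\mu_2$, every Borel down-set $D\subseteq\mathbb R^2$ expands like $G$.*

*Proof.* Property (3) passes to total variation limits, so assume that the laws are regular, with densities $e^{-V_1}$ and $e^{-V_2}$. We may also assume $D\ne\emptyset,\mathbb R^2$.

Use the coordinates $s=x+y$ and $u=x-y$, in which the $\ell_1$-norm is $\max(|s|,|u|)$. The density $\pi(s,u)$ of $\mu$ and its gradient have Gaussian decay, and
$$(\partial_s+\partial_u)\pi=-V_1'(x)\pi,\qquad(\partial_s-\partial_u)\pi=-V_2'(y)\pi.\tag{5}$$
Since $D$ is a down-set, there is a 1-Lipschitz function $g:\mathbb R\to\mathbb R$ with $\{s<g(u)\}\subseteq D\subseteq\{s\le g(u)\}$. Moreover,
$$D^{<r}=\Big\{s<r+\max_{|v-u|\le r}g(v)\Big\}.$$
By dominated convergence,
$$B(D):=\lim_{r\downarrow0}\frac{\mu(D^{<r})-\mu(D)}r=\int\pi(g(u),u)\,(1+|g'(u)|)\,du.$$
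Choose $t$ with $G(t)=\mu(D)$. We claim that
$$B(D)\ge G'(t)=\int\pi(t,u)\,du.\tag{6}$$

For each component $J$ of the open set $\{g\ne t\}$, let $R_J$ be the region over $J$ between $s=t$ and $s=g(u)$. Put $m_J=\mu(R_J)>0$. Let $a_J$ and $b_J$ be the $\mu$-averages of $-V_1'(x)$ and $-V_2'(y)$ on $R_J$. Call $J$ *outer* if $g>t$ on $J$, and *inner* otherwise. The choice of $t$ gives
$$\sum_{J\text{ outer}}m_J=\sum_{J\text{ inner}}m_J.\tag{7}$$
If there are no components, (6) is immediate. Otherwise both kinds occur.

*The cost of one region.* The function $u\mapsto\int_t^{g(u)}\pi(s,u)\,ds$ vanishes at both ends of $J$, whether they are finite or infinite. Integrating its derivative gives
$$\int_J\int_t^{g(u)}\partial_u\pi\,ds\,du=-\int_J\pi(g,u)\,g'\,du.$$
Consequently,
$$\int_J\big[\pi(g,u)(1\mp g')-\pi(t,u)\big]\,du=\int_J\int_t^{g(u)}(\partial_s\pm\partial_u)\pi\,ds\,du.$$
Put $c_J=\int_J[\pi(g,u)(1+|g'|)-\pi(t,u)]\,du$. This dominates the left side for either sign. By (5),
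$$c_J\ge m_J\max(a_J,b_J)\ \ \text{for outer }J,\qquad c_J\ge-m_J\min(a_J,b_J)\ \ \text{for inner }J.\tag{8}$$

*Comparing two regions.* Suppose $J$ lies to the left of $J'$, and let $u_0$ be the right endpoint of $J$. Then $g(u_0)=t$, so $|s-t|\le|u-u_0|$ on both regions. On $R_J$ this gives $x\le(t+u_0)/2$ and $y\ge(t-u_0)/2$. On $R_{J'}$ both inequalities are reversed. Convexity of $V_1$ and $V_2$ now yields
$$a_J\ge a_{J'},\qquad b_J\le b_{J'}.$$
Hence $\max(a_J,b_J)\ge\min(a_{J'},b_{J'})$ for any two distinct components, in either order. There is therefore a real number $\Lambda$ with
$$\sup_{J\text{ inner}}\min(a_J,b_J)\le\Lambda\le\inf_{J\text{ outer}}\max(a_J,b_J).$$
By (7) and (8),
$$B(D)-G'(t)\ge\sum_Jc_J\ge\Lambda\Big(\sum_{\text{outer}}m_J-\sum_{\text{inner}}m_J\Big)=0,$$
which proves (6).

Finally, each $D^{<r}$ is a down-set of measure in $(0,1)$, and $(D^{<r})^{<\delta}=D^{<r+\delta}$. By (6), the nondecreasing function $r\mapsto G^{-1}(\mu(D^{<r}))$ has right derivative at least 1 everywhere. Thus $\mu(D^{<r})\ge G(t+r)$. ∎

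### A.2 Slicing and the Proof of Theorem 3.4

The following rearrangement is standard (compare Barthe, 2002). Write $A[y]=\{x:(x,y)\in A\}$.

**Lemma A.2.** *Let $A\subseteq M_1\times M_2$ be Borel, and let $F$ be the distribution function of a log-concave law $\lambda$. Suppose that every section $A[y]$ expands like $F$ in $M_1$. Define*
$$A^*=\{(t,y)\in\mathbb R\times M_2:F(t)<\mu_1(A[y])\}.$$
*Then $(\lambda\otimes\mu_2)(A^*)=(\mu_1\otimes\mu_2)(A)$, and for all $r>0$,*
$$(\lambda\otimes\mu_2)((A^*)^{<r})\le(\mu_1\otimes\mu_2)(A^{<r}).$$

*Proof.* Under $\lambda$, the variable $F(t)$ is uniform on $[0,1]$, which gives the equality. Now let $(t,y)\in A^*$ and $|t-t'|+d<r$, where $d=d_2(y,y')$. The section $A^{<r}[y']$ contains $(A[y])^{<r-d}$. By (3),
$$\mu_1(A^{<r}[y'])\ge F(t+r-d)\ge F(t').$$
Thus $(A^*)^{<r}[y']$ has $\lambda$-measure at most $\mu_1(A^{<r}[y'])$. Integrate over $y'$. ∎

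**Lemma A.3.** *Under a product of log-concave laws $\mu_1,\dots,\mu_n$, every Borel down-set expands like the distribution function of $\mu_1*\dots*\mu_n$.*

*Proof.* The case $n=1$ is immediate. For $n>1$, the sections of a down-set $A\subseteq\mathbb R^{n-1}\times\mathbb R$ are down-sets that decrease with $y$. By induction, Lemma A.2 applies with $\lambda=\mu_1*\dots*\mu_{n-1}$. It produces a planar down-set, to which Lemma A.1 applies. ∎

*Proof of Theorem 3.4.* By induction, it suffices to treat two factors. Apply Lemma A.2 in $M_1$. The resulting subset of $\mathbb R\times M_2$ has $M_2$-sections that decrease with $t$. Applying the lemma again in $M_2$ therefore gives a planar down-set, with the same measure and with neighborhoods of no larger measure. Lemma A.1 proves the first assertion.

On a $k$-sphere of radius $R$, the distance from a pole has density proportional to $\sin^{k-1}(t/R)$ on $[0,\pi R]$. This law is log-concave. Lévy's isoperimetric inequality, which states that caps have the smallest neighborhoods, says that it is a model for the sphere. In the product, the distance from a point has the convolution of these laws as its distribution. Balls therefore attain the bound. ∎

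### A.3 Reduction to Down-Sets

We test a second variation with the positive and negative parts of a partial derivative. This device is familiar from the theory of phase transitions (see Gurtin and Matano, 1988).

**Lemma A.4.** *Let $\mu$ be a product of regular laws with densities $e^{-V_i}$. Let $E$ be a nonempty Borel set, and let $0<r<\epsilon$. There are $\xi\in\{\pm1\}^n$ and a closed set $D$, which is a down-set in the coordinates $\xi_ix_i$, such that*
$$\mu(D)\ge\mu(E),\qquad\mu(D^{<r})\le\mu(E^{<\epsilon}).$$

*Proof.* **Step 1: a smooth variational problem.** Put $\eta=(\epsilon-r)/2$. Choose smooth functions $\psi_0,\psi_1$ with
$$\mathbf 1_{(-\infty,0]}\le\psi_0\le\mathbf 1_{(-\infty,\eta]},\qquad\mathbf 1_{(-\infty,\epsilon-\eta]}\le\psi_1\le\mathbf 1_{(-\infty,\epsilon)}.$$
Let $f_0=\min(\operatorname{dist}(\cdot,E),\epsilon)$ and $a=\int\psi_0(f_0)\,d\mu\ge\mu(E)$. Fix a smooth, even, convex function $\omega\ge0$ that vanishes exactly on $[-1,1]$ and has $\omega''=1$ outside $[-2,2]$. For an integer $k\ge1$, put $L(s)=s^2/k+k\omega(s)$ and
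$$\mathcal J_k(f)=\int\Big[\sum_jL(\partial_jf)+\psi_1(f)+\frac{f^2}k\Big]d\mu+k\Big(\int\psi_0(f)\,d\mu-a\Big)^2.$$
This functional is coercive on the weighted Sobolev space $H^1(\mu)$. By Rellich's theorem on balls, a minimizing sequence has a subsequence that converges weakly and almost everywhere. The convex terms are lower semicontinuous, and the terms involving $\psi_0,\psi_1$ converge. Hence a minimizer $f_k$ exists. Since $|\partial_jf_0|\le1$,
$$\mathcal J_k(f_k)\le\mathcal J_k(f_0)\le\mu(E^{<\epsilon})+(n+\epsilon^2)/k.\tag{9}$$

**Step 2: no partial derivative of $f=f_k$ changes sign.** Set
$$\Lambda=2k\Big(\int\psi_0(f)\,d\mu-a\Big),\qquad U(s)=\psi_1(s)+s^2/k+\Lambda\psi_0(s),$$
and define the bilinear form
$$Q(v,\zeta)=\int\Big[\sum_jL''(\partial_jf)\,\partial_jv\,\partial_j\zeta+U''(f)\,v\zeta\Big]d\mu.$$
The second derivatives of $L,\psi_0,\psi_1$ are bounded and continuous. We may therefore differentiate $\mathcal J_k(f+t\zeta)$ twice in $t$, for any compactly supported $\zeta\in H^1$. Minimality gives
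$$Q(\zeta,\zeta)+2k\Big(\int\psi_0'(f)\,\zeta\,d\mu\Big)^2\ge0.\tag{10}$$
It also gives the Euler–Lagrange equation
$$-\sum_j\partial_j[L'(\partial_jf)]+\sum_jV_j'(x_j)L'(\partial_jf)+U'(f)=0.$$
The last two terms lie in $L^2_{\rm loc}$, and $L''$ lies between two positive constants. The interior regularity theorem for such equations (Evans, 2010, §8.3.1) gives $f\in H^2_{\rm loc}$.

Fix $i$ and put $w=\partial_if\in L^2(\mu)\cap H^1_{\rm loc}$. Differentiate the equation in $x_i$, and test it against $\zeta$ times the density of $\mu$. Because each $V_j$ depends only on $x_j$, we obtain
$$Q(w,\zeta)=-\int V_i''(x_i)\,L'(w)\,\zeta\,d\mu\tag{11}$$
for all compactly supported $\zeta\in H^1$.

Suppose that $w_+=\max(w,0)$ and $w_-=\min(w,0)$ are both nonzero. Take smooth compactly supported cutoffs $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. Using $\zeta=\chi^2w_\pm$ in (11) gives
$$Q(\chi w_\pm,\chi w_\pm)=-\int\chi^2V_i''\,L'(w_\pm)\,w_\pm\,d\mu+\int w_\pm^2\sum_jL''(\partial_jf)(\partial_j\chi)^2\,d\mu.$$
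The last integral tends to zero, while $V_i''>0$ and $sL'(s)>0$ for $s\ne0$. So both values are negative for a suitable $\chi$. Also $Q(\chi w_+,\chi w_-)=0$, because its integrand vanishes almost everywhere.

Thus $Q$ is negative definite on a two-dimensional space. That space contains a nonzero $\zeta$ with $\int\psi_0'(f)\zeta\,d\mu=0$, which contradicts (10).

**Step 3: passing to the limit.** Along a subsequence, a single vector $\xi$ satisfies $\xi_j\partial_jf_k\ge0$ for all $j$ and $k$. By (9),
$$\int\omega(\partial_jf_k)\,d\mu\to0,\qquad\int\psi_0(f_k)\,d\mu\to a,\qquad\limsup_k\int\psi_1(f_k)\,d\mu\le\mu(E^{<\epsilon}).$$
Truncating $f_k$ to $[0,\epsilon]$ preserves all these properties. Since $\omega$ grows quadratically, the truncations are bounded in $H^1(\mu)$. A further subsequence converges weakly and almost everywhere to some $f$.

Lower semicontinuity gives $\int\omega(\partial_jf)\,d\mu=0$, so $0\le\xi_j\partial_jf\le1$. Hence $f$ has a version that is 1-Lipschitz in $\ell_1$ and nondecreasing in each $\xi_jx_j$. Take $D=\{f\le\eta\}$. Then
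$$\mu(D)\ge\int\psi_0(f)\,d\mu=a\ge\mu(E),$$
and
$$\mu(D^{<r})\le\mu(f\le\epsilon-\eta)\le\int\psi_1(f)\,d\mu\le\mu(E^{<\epsilon}).\qquad∎$$

### A.4 Proof of Theorem 3.1

By (1), half spaces attain the right side of (2). For the lower bound, let $\mu(E)\ge\alpha$, and first assume that the factors are regular. Apply Lemma A.4, and then apply Lemma A.3 to the variables $\xi_iX_i$, letting $t\uparrow G_\xi^{-1}(\alpha)$ in (3). For every $0<r<\epsilon$, this gives
$$\mu(E_\epsilon^{(\ell_1)})\ge\mu(E^{<\epsilon})\ge\min_\xi G_\xi\big(G_\xi^{-1}(\alpha)+r\big).$$
Now let $r\uparrow\epsilon$.

In general, approximate the factors in total variation by regular laws, and fix $0<\alpha'<\alpha$. Eventually the approximating measures give $E$ mass at least $\alpha'$. The distribution functions of the signed sums converge uniformly. Their $\alpha'$-quantiles converge too, because each $G_\xi$ is continuous and strictly increasing on its support. The bound at level $\alpha'$ therefore passes to the limit. Let $\alpha'\uparrow\alpha$. ∎

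## B Proofs of the Results in Section 4

### B.1 Proof of Theorem 4.1

We may assume that $\lambda$ is centered.

**Half spaces.** Consider half spaces $\{w_n^\top x\le t_n\}$ of measure at least $\alpha$, with $\|w_n\|_2=1$. Chebyshev's inequality gives $t_n\ge-\sigma/\sqrt\alpha$. By (1), expansion moves the threshold by $r_n=\epsilon_n\|w_n\|_q$. Since $q>2$, we have $\|w_n\|_q\ge n^{1/q-1/2}$, so $r_n\ge\tau$.

Along a subsequence with $r_n\to\infty$, the measure of the expansion tends to 1. Along a subsequence with $r_n$ bounded, $\|w_n\|_\infty\le r_n/\epsilon_n\to0$. Lindeberg's theorem then gives $w_n^\top X\Rightarrow\mathcal N(0,\sigma^2)$, so the lower limit of the measure is at least $\Phi(\Phi^{-1}(\alpha)+\tau/\sigma)$. Equal weights attain this value in the limit.

**Better sets.** As in Alon et al. (1998), we use sublevel sets of additive functions. Let $X\sim\lambda$. Suppose that $\sigma^2\,\mathbb E\psi'(X)=\mathbb E[X\psi(X)]$ for all $\psi\in C_c^\infty(\mathbb R)$. Then $\sigma^2\lambda'=-x\lambda$ in the sense of distributions, so $\lambda$ is Gaussian. This is Stein's characterization.

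For non-Gaussian $\lambda$, choose $\psi$ violating the identity. Set $\phi(x)=x+\delta\psi(x)$ and
$$v=\sqrt{\operatorname{Var}\phi(X)},\qquad K=(\mathbb E|\phi'(X)|^q)^{1/q}/v.$$
At $\delta=0$ we have $K=1/\sigma$ and
$$\frac{d}{d\delta}\log K=\mathbb E\psi'(X)-\mathbb E[X\psi(X)]/\sigma^2\ne0.$$
Fix a small $\delta$ for which $K<1/\sigma$.

Put $S(x)=\sum_i(\phi(x_i)-\mathbb E\phi(X))$, and take $z>\Phi^{-1}(\alpha)$. For large $n$, the set $E=\{S\le zv\sqrt n\}$ has measure at least $\alpha$. Since $\phi'$ and $\phi''$ are bounded,
$$|\phi(a+b)-\phi(a)-\phi'(a)b|\le C\min(|b|,b^2)\le C|b|^p.$$
By Hölder's inequality, every $x\in E_{\epsilon_n}^{(\ell_p)}$ therefore satisfies
$$\frac{S(x)}{v\sqrt n}\le z+\frac\tau v\Big(\frac1n\sum_i|\phi'(x_i)|^q\Big)^{1/q}+\frac{C\tau^p}v\,n^{(1-p)/2}.$$
The last term tends to zero because $p>1$. The law of large numbers and the central limit theorem give $\limsup_n\lambda^n(E_{\epsilon_n}^{(\ell_p)})\le\Phi(z+K\tau)$. Let $z\downarrow\Phi^{-1}(\alpha)$.

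**The Gaussian case.** The unit $\ell_p$-ball contains the Euclidean ball of radius $n^{1/2-1/p}$. The Gaussian isoperimetric inequality thus gives the lower bound $\Phi(\Phi^{-1}(\alpha)+\epsilon n^{1/2-1/p}/\sigma)$. A half space with equal weights attains it. ∎

### B.2 Proof of Theorem 4.2

By scaling, take $c=1$. We prove the conclusion when
$$2<p\le4,\qquad\beta=1-2/p\le\tfrac12,\qquad1\le V''\le\kappa:=1+\beta/8.\tag{12}$$
This suffices. Indeed, for $p>4$, condition (4) implies (12) with exponent 4. Increasing $p$ enlarges every expansion and leaves those of axis-aligned half spaces unchanged.

Let $\mu=\lambda^n$ have density $\rho$, and put $N=\|\cdot\|_q$. For a set $E$ of locally finite perimeter, with reduced boundary $\partial^*E$ and Euclidean unit normal $\nu$, define
$$P(E)=\int_{\partial^*E}N(\nu)\,\rho\,d\mathcal H^{n-1},\qquad P_2(E)=\int_{\partial^*E}\rho\,d\mathcal H^{n-1}.$$
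We use the standard compactness, lower semicontinuity, area and coarea theorems for such sets (Maggi, 2012). Put $I=F'\circ F^{-1}$ and $I_\gamma=\Phi'\circ\Phi^{-1}$. We also need three facts.

1. Since $\nabla^2(-\log\rho)\succeq\mathrm{Id}$, we have $P_2(E)\ge I_\gamma(\mu(E))$ (Bakry and Ledoux, 1996).
2. For an even log-concave law on the line, half lines minimize perimeter. That is, $P(E)\ge I(\lambda(E))$ when $n=1$ (Bobkov, 1996).
3. We have $I\le\sqrt\kappa\,I_\gamma$. Indeed, $II''=-V''\circ F^{-1}\ge-\kappa$ and $I_\gamma I_\gamma''=-1$. The difference $I-\sqrt\kappa I_\gamma$ vanishes at 0 and 1, and its second derivative would be positive at a positive maximum.

The main task is to prove $P(E)\ge I(\mu(E))$ in every dimension. We test a minimizer against translations, as McGonagle and Ross (2015) and Barchiesi et al. (2017) did in Euclidean Gaussian space.

**Step 1: a minimizer.** By compactness and lower semicontinuity, some set $E$ minimizes $P$ subject to $\mu(E)=\alpha$. Comparison with an axis-aligned half space and the facts above give
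$$P(E)\le I(\alpha)\le\sqrt\kappa\,P_2(E).\tag{13}$$
Choose a vector field $Y_0\in C_c^\infty$ with $\int_E\operatorname{div}(\rho Y_0)\ne0$. One exists because $\mathbf 1_E$ is not constant. The maps $\mathrm{id}+sY_0$ correct small errors in measure at a proportional cost in perimeter.

Compare $E$ with $E\cap B_R$, corrected in this way, where $B_R$ is a Euclidean ball. For almost every large $R$, the part of $P(E)$ outside $B_R$ is at most
$$C\int_{\partial B_R}\rho\,d\mathcal H^{n-1}+C\mu(B_R^c)\le C'e^{-R^2/4}.$$
The constants may depend on $E$ and $n$. Since $\rho(x+z)\le\rho(x)e^{\kappa\|x\|_2\|z\|_2}$, this tail bound justifies the differentiations and cutoffs below.

**Step 2: translations.** For a diffeomorphism $\Theta$, the area formula gives
$$P(\Theta(E))=\int_{\partial^*E}N\big(\operatorname{cof}(D\Theta)\,\nu\big)\,\rho\circ\Theta\,d\mathcal H^{n-1}.$$
The norm $N$ is $C^1$ away from the origin. Hence there is a Lagrange multiplier $\Lambda$ such that, for all $Y\in C_c^1$,
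$$\int_{\partial^*E}\Big[\operatorname{div}(\rho Y)N(\nu)-\rho\sum_{i,j}\nu_i\,\partial_jY_i\,\partial_jN(\nu)\Big]d\mathcal H^{n-1}=\Lambda\int_E\operatorname{div}(\rho Y).$$
Using cutoffs, we may take $Y=V'(x_j)e_i$, for which $\operatorname{div}(\rho Y)=-\partial_i\partial_j\rho$. With $\mathcal F=P-\Lambda\mu$, the identity becomes
$$-\partial_{z_i}\partial_{z_j}\mathcal F(E+z)\big|_{z=0}=M_{ij}:=\int_{\partial^*E}V''(x_j)\,\nu_i\,\partial_jN(\nu)\,\rho\,d\mathcal H^{n-1}.$$
In particular, $M$ is symmetric.

Let $e$ be orthogonal to $\int_E\nabla\rho$. Then $\mu(E+te)=\alpha+O(t^2)$. Put $E_{t,s}=(\mathrm{id}+sY_0)(E)+te$. By the implicit function theorem, there is $s(t)=O(t^2)$ with $\mu(E_{t,s(t)})=\alpha$. The function $\mathcal F(E_{t,s})$ is $C^1$, and its $s$-derivative vanishes at the origin. Minimality therefore gives
$$0\le\mathcal F(E_{t,s(t)})-\mathcal F(E)=-\tfrac12t^2\,e^\top Me+o(t^2).$$
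So $M$ is negative semidefinite on a subspace of codimension at most one. No principal $2\times2$ submatrix of $M$ can then be positive definite.

**Step 3: the minimizer depends on one coordinate.** Let $\mathbb E$ denote averaging over $\partial^*E$ against the probability measure $N(\nu)\rho\,d\mathcal H^{n-1}/P(E)$. Put
$$\theta_i=(|\nu_i|/N(\nu))^q,\qquad m_i=\mathbb E\theta_i,\qquad H_{ij}=\mathbb E\sqrt{\theta_i\theta_j}.$$
Then $\sum_i\theta_i=1$ and $M_{ii}\ge P(E)m_i$. By Hölder's inequality,
$$\frac{|M_{ij}|}{P(E)}\le\kappa\,\mathbb E\big[\theta_i^{1/q}\theta_j^{1/p}\big]=\kappa\,\mathbb E\big[(\sqrt{\theta_i\theta_j})^{1-\beta}\theta_i^\beta\big]\le\kappa H_{ij}^{1-\beta}m_i^\beta.$$

Call $i$ *active* if $m_i>0$, and suppose that at least two indices are active. For distinct active $i,j$, Step 2 gives $M_{ii}M_{jj}\le M_{ij}^2$. Writing $g=\sqrt{m_im_j}$ and using the symmetry of $M$, we get
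$$g\le\kappa H_{ij}^{1-\beta}m_i^\beta,\qquad g\le\kappa H_{ij}^{1-\beta}m_j^\beta.$$
Multiplying these inequalities gives $H_{ij}\ge\kappa^{-1/(1-\beta)}g$. Inserting $H_{ij}\le g$ into the second one gives $g\le\kappa^{1/\beta}m_j$, or equivalently $m_i\le\kappa^{1/\beta}g$. By (12),
$$H_{ij}\ge\kappa^{-1/(\beta(1-\beta))}m_i\ge e^{-1/4}m_i.\tag{14}$$

Let $i\mapsto i'$ be a permutation of the active indices without fixed points, and put $T=1-\max_i\theta_i$. Fix an index at which $\theta$ is largest. Every pair $(i,i')$ contains some other index, and each index occurs in at most two pairs. Thus
$$\sum_i\min(\theta_i,\theta_{i'})\le2T,\qquad\sum_i\max(\theta_i,\theta_{i'})\le2.$$
By Cauchy–Schwarz, $\sum_i\sqrt{\theta_i\theta_{i'}}\le2\sqrt T$. Summing (14) over the pairs gives $e^{-1/4}\le2\,\mathbb E\sqrt T$, so $\mathbb ET\ge e^{-1/2}/4>1/8$.

On the other hand, $\|\nu\|_2=1$ implies
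$$N(\nu)^{-2}=\sum_i\theta_i^{1+\beta}\le(1-T)^\beta\le1-\beta T.$$
Therefore
$$\big(P_2(E)/P(E)\big)^2\le\mathbb E\,N(\nu)^{-2}<1-\beta/8\le1/\kappa,$$
which contradicts (13).

Only one index is active, so all other distributional derivatives of $\mathbf 1_E$ vanish. Up to a null set, $E$ depends on one coordinate, and Fact 2 gives $P(E)\ge I(\alpha)$. By minimality, the same bound holds for every set of measure $\alpha$.

**Step 4: finite expansions.** Let $A$ be any Borel set with $\mu(A)\ge\alpha$. Let $d$ be the $\ell_p$-distance to $A$, and put $m(r)=\mu(d<r)$. Since $N(\nabla d)\le1$ almost everywhere, the coarea formula gives, for $0<a<b$,
$$m(b)-m(a)\ge\int_a^bP(\{d<r\})\,dr\ge\int_a^bI(m(r))\,dr.$$
As long as $m<1$, the nondecreasing function $F^{-1}\circ m$ thus has derivative at least 1 almost everywhere. Hence $m(\epsilon)\ge F(F^{-1}(\alpha)+\epsilon)$. By (1), the axis-aligned half space attains this value. ∎

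### B.3 Proof of the Optimality Claim in Remark 4.3

Let $\rho_\delta$ be the density proportional to $\exp(-x^2/2+\delta\cos x)$. Its potential satisfies $1-\delta\le V''\le1+\delta$. In dimension two, the half spaces $\{x_1+x_2\le0\}$ and $\{x_1\le0\}$ both have measure $1/2$. By (1), their initial expansion rates are $2^{1/q}\int\rho_\delta^2$ and $\rho_\delta(0)$.

The ratio of these rates is $2^{1/2-1/p}R(\delta)$, where $R(\delta)=\sqrt2\int\rho_\delta^2/\rho_\delta(0)$. We have $R(0)=1$. For a standard normal variable $Z$,
$$(\log R)'(0)=2\,\mathbb E\cos(Z/\sqrt2)-\mathbb E\cos Z-1=-(1-e^{-1/4})^2<0.$$
Take $\delta=C_0(p-2)$ with $C_0$ a sufficiently large constant. For $p$ close to 2, the ratio is less than 1, so the axis-aligned half space is not optimal for small $\epsilon$. ∎
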